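\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,theorem}
\theoremheaderfont{\scshape}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill\rule{2mm}{2mm}\par\vskip3mm}

\title{Sharp concentration inequalities for pinning models with a shifted critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pinning model with a regularly varying inter-arrival law of index $-(1+\alpha)$ and i.i.d.\ disorder such that $\E e^{\beta|\eta|}<\infty$. When the quenched and annealed critical points differ, we prove that the logarithmic Laplace transform of $\ln Z_n-\E\ln Z_n$ is of exact order $t^2(1+nF)$ for $-1\le t\le\theta<1/(1+\alpha)$, where $F$ is the free energy. The estimate is uniform in $n$ and in the pinning parameter $h$, provided $h$ is bounded above, so it holds across the phase transition. The threshold $1/(1+\alpha)$ is optimal. Without the assumption on the critical points we obtain the upper bound with logarithmic losses.
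\end{abstract}

\section{Introduction}

Let $\tau=(\tau_j)_{j\ge0}$ be a renewal process of law $\mathbf P$, with $\tau_0=0$ and
\begin{equation}\label{K}
K(n):=\mathbf P(\tau_1=n)=\frac{\varphi(n)}{n^{1+\alpha}},\qquad \sum_{n\ge1}K(n)=1,
\end{equation}
where $\alpha\ge0$ and $\varphi$ is positive and slowly varying. Let $(\eta_k)_{k\ge1}$ be independent copies, under $\PP$, of a real random variable $\eta$. Throughout the paper $\beta>0$ is fixed and
\begin{equation}\label{mom}
\E e^{\beta|\eta|}<\infty .
\end{equation}
For $h\in\mathbb R$, the partition function and the free energy of the disordered pinning model are
\[
Z_n=\mathbf E\Big[\exp\Big(\sum_{k=1}^n(\beta\eta_k+h)\one_{\{k\in\tau\}}\Big)\one_{\{n\in\tau\}}\Big],\qquad
F=F(\beta,h)=\lim_{n\to\infty}\frac{\E\ln Z_n}{n}.
\]
The following facts can be found in \cite{G}. By superadditivity, $\E\ln Z_n\le nF$. There is a finite critical point $h_c$ such that $F=0$ for $h\le h_c$ and $F>0$ for $h>h_c$. It satisfies $h_c\ge h_a$, where $h_a=-\ln\E e^{\beta\eta}$ is the annealed critical point, and $\E Z_n\to\infty$ when $h>h_a$.

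Our subject is the function
\[
\psi_n(t)=\ln\E\exp\big(t(\ln Z_n-\E\ln Z_n)\big).
\]
Using a martingale inequality from \cite{LW}, Watbled (\cite{W}, Theorem 1.1) proved under (\ref{mom}), for an arbitrary renewal process, that
\begin{equation}\label{old}
\psi_n(t)\le K_0\,nt^2\qquad\text{for }|t|\le1,
\end{equation}
with an explicit $K_0=K_0(\beta,h)$. Giacomin and Zamparo \cite{GZ} later obtained concentration at the scale $\sqrt n$ for general subexponential disorder. For fixed $h>h_c$ this is the scale of the central limit theorem of \cite{GT06}. These bounds do not detect the phase transition. For fixed $h<h_c$, Mourrat \cite{M} showed that $\sum_nZ_n<\infty$ a.s., and Alexander and Zygouras \cite{AZ14} showed that the contacts stay near the ends of the system, so that $\sqrt n$ is far too large there.

We determine the order of $\psi_n(t)$ simultaneously below, at and above $h_c$, when the disorder shifts the critical point:
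\begin{equation}\label{shift}
h_c>h_a .
\end{equation}
For non-constant disorder with all exponential moments, (\ref{shift}) is known to hold for every $\beta>0$ if $\sum_n n^{2\alpha-2}\varphi(n)^{-2}=\infty$ (\cite{AZ09}, \cite{DGLT}, \cite{GLT}, \cite{BL}). This covers all $\alpha>1/2$, and the returns of the simple random walk on $\mathbb Z$, with time divided by two. It also holds for any $\alpha>0$ if such a disorder is unbounded above and $\beta$ is large \cite{T08}.

\begin{thm}\label{main}
Assume (\ref{K}), (\ref{mom}) and (\ref{shift}). Let $0<\theta<1/(1+\alpha)$ and $h_1\in\mathbb R$, and put $v_n=1+nF(\beta,h)$. There are $c,C>0$ such that for all $n\ge1$ and all $h\le h_1$,
\begin{equation}\label{growth}
c\,v_nt^2\le\psi_n(t)\le C\,v_nt^2\qquad\text{for all }t\in[-1,\theta].
\end{equation}
In particular $2c\,v_n\le\operatorname{Var}(\ln Z_n)\le2C\,v_n$, and
\begin{equation}\label{speed}
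\PP\big(\pm(\ln Z_n-\E\ln Z_n)>u\big)\le
\begin{cases}
\exp\big(-u^2/(4Cv_n)\big)&\text{if }0<u\le2C\theta v_n,\\
\exp\big(-\theta(u-C\theta v_n)\big)&\text{if }u>2C\theta v_n.
\end{cases}
\end{equation}
\end{thm}

Thus, under (\ref{shift}), the fluctuations of $\ln Z_n$ are of order one up to the length $1/F$, and beyond it they are of the size of a sum of $nF$ independent terms. The restriction on $t$ cannot be removed: above $1/(1+\alpha)$, the bound (\ref{old}) has the right order even at the critical point.

\begin{thm}\label{threshold}
Assume (\ref{K}), (\ref{mom}) and (\ref{shift}). Let $1/(1+\alpha)<t\le1$ and $h_1\ge h_c$. There is $c_t>0$ such that $\psi_n(t)\ge c_tn$ for all $n\ge1$ and all $h\in[h_c,h_1]$.
\end{thm}

Without (\ref{shift}) we prove only an upper bound, which we do not claim to be optimal.

\begin{thm}\label{general}
Assume (\ref{K}) and (\ref{mom}), and let $h_1\in\mathbb R$. Put $\ell_n=\ln(2+\min(n,1/F))$, with $1/0=\infty$. There are $c,C>0$ such that for all $n\ge1$ and all $h\le h_1$,
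\[
\psi_n(t)\le C\ell_n^2(1+nF)\,t^2\qquad\text{for all }t\in[-1,c/\ell_n].
\]
\end{thm}

These results bear on the rate $\mu=-\lim_n\frac1n\ln\E[1/Z_n]$. It governs the largest gap of $\tau$ in the localized phase \cite{GT06}, and for the simple random walk $1/\mu$ and $1/F$ are the averaged and the typical correlation lengths \cite{T07}. Giacomin and Toninelli \cite{GT09} ask whether $\mu$ and $F$ have the same critical behaviour. They prove that this is so for weak Gaussian disorder in the irrelevant regime, where $h_c=h_a$. The general estimate they quote, from \cite{T07}, is $\mu\ge cF^2/\partial_hF$.

\begin{cor}\label{mu}
Assume (\ref{K}) and (\ref{mom}), and let $h_1>h_c$. There is $c>0$ such that
\[
\frac{cF}{\ln^2(2+1/F)}\le\mu\le F\qquad\text{for }h_c<h\le h_1,
\]
so that $\ln\mu\sim\ln F$ as $h\downarrow h_c$. If (\ref{shift}) holds, then $cF\le\mu\le F$ on the same interval.
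\end{cor}

The plan is the following. In Section 2 we apply the martingale decomposition of \cite{CSY}, \cite{LW}, \cite{W} to blocks of sites, which reduces the upper bounds to an estimate on a fractional moment of $Z_n/K(n)$. In Section 3 we study partition functions with free ends and prove Theorem \ref{general}. Section 4 contains the main step: under (\ref{shift}), the fractional moment stays bounded up to a length of order $1/F$. That step was guided by the picture of the transition proposed by Derrida and Retaux \cite{DR}, but uses no result about their model. Section 5 gives the lower bound in Theorem \ref{main} and Corollary \ref{mu}, and Section 6 gives Theorem \ref{threshold}.

\section{Exponential inequalities for block martingales}

We always take $h\le h_1$, and we may assume $h_1\ge h_c$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $K$, $\beta$, $h_1$ and the law of $\eta$, and from Section 4 on also on the fixed exponents $\theta$ and $s$. They never depend on $h$, $t$ or the lengths. By Potter's bounds, there are $\kappa\ge1$ and, for each $a>1+\alpha$, a constant $c_a>0$ such that
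\begin{equation}\label{potter}
c_a(i/j)^aK(i)\le K(j)\le\kappa K(i)\qquad\text{for }1\le i\le j.
\end{equation}

Let $z_k=e^{\beta\eta_k+h}$, $\bar z=\E z_1$ and $D=1+e^{h_1-h_a}$, so that $1+\bar z\le D$. Let $\F_k=\sigma(\eta_1,\dots,\eta_k)$. For a function $X$ of the disorder, $X^{(k)}$ is the same function of $(\eta_{k+i})_{i\ge1}$. If $\sigma$ is a stopping time then, on $\{\sigma<\infty\}$, $X^{(\sigma)}$ is independent of $\F_\sigma$ and has the law of $X$. We put $Z_0=1$, $Z_{i,j}=Z^{(i)}_{j-i}$ and, for $i<j$,
\[
Z^\circ_{i,j}=\frac{Z_{i,j}}{z_j},\qquad
W_{i,j}=\frac{Z^\circ_{i,j}}{K(j-i)}=1+\sum_{i<k\le l<j}\frac{K(k-i)K(j-l)}{K(j-i)}\,z_kZ_{k,l}.
\]
These two variables depend only on the disorder in the open interval $(i,j)$. We abbreviate $Z_n^\circ=Z^\circ_{0,n}$ and $W_n=W_{0,n}$.

The first lemma bounds the influence of a block, whatever the disorder outside it.

\begin{lem}\label{block}
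There is $C_1\ge1$ with the following property. Let $0\le i<j\le n$, and let $\widehat Z$ be the contribution to $Z_n^\circ$ of the trajectories which avoid $(i,j)$. Then $1\le Z_n^\circ/\widehat Z\le C_1W_{i,j}$.
\end{lem}

\textbf{Proof.} Decompose both partition functions according to the last renewal $p\le i$ and the first renewal $q\ge j$. The part between $p$ and $q$ has weight $K(q-p)$ in $\widehat Z$, and weight
\[
K(q-p)+\sum_{i<k\le l<j}K(k-p)\,z_kZ_{k,l}\,K(q-l)
\]
in $Z_n^\circ$. The other factors are the same. It is therefore enough to check that
\begin{equation}\label{ratio}
\frac{K(k-p)K(q-l)}{K(q-p)}\le C_1\frac{K(k-i)K(j-l)}{K(j-i)}.
\end{equation}
By (\ref{potter}), $K(k-p)\le\kappa K(k-i)$ and $K(q-l)\le\kappa K(j-l)$. If $q-p\le3(j-i)$, then $K(q-p)\ge cK(j-i)$ and (\ref{ratio}) follows. Otherwise one of $i-p$ and $q-j$ is at least $(q-p)/3$, say the first. Then
\[
\frac{K(k-p)}{K(q-p)}\le C\le C\kappa\frac{K(k-i)}{K(j-i)},
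\]
and (\ref{ratio}) follows again.\fin

\begin{prop}\label{mart}
Let $0<\theta<s\le1$ and $N\ge1$. Suppose that $\E W_k^s\le M$ for all $k\le N+1$. Then for all $n\ge1$,
\[
\psi_n(t)\le\frac{CM}{(s-\theta)^2}\Big\lceil\frac nN\Big\rceil t^2\qquad\text{for all }t\in[-1,\theta],
\]
where $C$ does not depend on $\theta$, $s$, $M$ or $N$.
\end{prop}

\textbf{Proof.} Since $Z_n=Z_n^\circ z_n$ with independent factors,
\begin{equation}\label{last}
\psi_n(t)=\ln\E e^{t(\ln Z^\circ_n-\E\ln Z^\circ_n)}+\ln\E e^{t\beta(\eta-\E\eta)}.
\end{equation}
Expanding the exponential shows that the second term is at most $t^2\E e^{\beta|\eta-\E\eta|}$.

For the first term, cut $\{1,\dots,n-1\}$ into at most $\lceil n/N\rceil$ consecutive blocks of at most $N$ sites. Write the $b$-th block as an open interval $(i_b,j_b)$, and let $\E_b$ be the conditional expectation given the first $b$ blocks. The variable $\widehat Z_b$ attached to this block by Lemma \ref{block} does not depend on the disorder in it. Hence
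\[
V_b:=\E_b\ln Z_n^\circ-\E_{b-1}\ln Z_n^\circ=X_b-\E_{b-1}X_b,\qquad X_b=\E_b\ln(Z_n^\circ/\widehat Z_b).
\]
Moreover $0\le X_b\le\bar X_b:=\ln(C_1W_{i_b,j_b})$, and $\bar X_b$ is independent of the earlier blocks. For $t\le\theta$, Taylor's formula gives
\[
e^{tX_b}\le1+tX_b+\tfrac12t^2\bar X_b^2e^{\theta\bar X_b}\le1+tX_b+\frac{t^2}{(s-\theta)^2}e^{s\bar X_b}.
\]
Thus $\E_{b-1}e^{tV_b}\le\exp(C_1Mt^2/(s-\theta)^2)$. We conclude by successive conditioning.\fin

\section{Free ends: proof of Theorem \ref{general}}

We shall use the partition functions with one and with two free ends,
\[
G_n=\sum_{j=0}^nZ_j,\qquad Y_n=\sum_{j=0}^nU_j,\quad\text{where } U_j=\sum_{i=1}^jz_iZ_{i,j},\quad U_0=0.
\]
Decomposing on the last jump, we have for $j\ge1$
\begin{equation}\label{rec}
Z_j=z_j\sum_{i<j}Z_iK(j-i),\qquad U_j=z_j\Big(1+\sum_{i<j}U_iK(j-i)\Big).
\end{equation}
Decomposing on the jump which leaves $[0,k]$, we have for $j>k\ge0$
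\begin{equation}\label{cut}
Z_j=\sum_{0\le i\le k<l\le j}Z_iK(l-i)\,z_lZ_{l,j}.
\end{equation}
The same formula, with $U_i$ in place of $Z_i$, gives $U_j-U^{(k)}_{j-k}$. Bounding $K(l-i)$ either by $\kappa K(l-k)$ or by $\kappa K(k+1-i)$ and summing over $j$, we obtain
\begin{gather}
G_{k+n}\le\kappa G_kG_n^{(k)},\qquad Y_{k+n}\le\kappa Y_kG_n^{(k)}+Y_n^{(k)},\label{sub}\\
G_{k+n}-G_k\le\kappa K(k+1)W_{k+1}Y_n^{(k)}.\label{incr}
\end{gather}
In the other direction, discarding trajectories gives
\begin{equation}\label{sup}
Z_{k+n}\ge Z_kZ_n^{(k)},\quad U_{k+n}\ge U_kZ_n^{(k)},\quad Y_{k+n}\ge U_kG_n^{(k)},\quad Y_{k+n}\ge Y_k+Y_n^{(k)}.
\end{equation}
Since $Z_n\le G_n\le\kappa Z^\circ_{n+1}/K(n+1)$, we also have $F=\lim_n\frac1n\E\ln G_n$.

Let $y_n$ be the largest median of $Y_n$. It is positive and nondecreasing in $n\ge1$. We set
\[
w_n=K(n)y_n,\qquad R_n(x)=\E\min(1,G_n/x).
\]
The next lemma is a form of the rare stretch strategy of \cite{BG}.

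\begin{lem}\label{crit}
There is $C_2\ge1$ such that if $w_L\ge C_2$ for some $L\ge1$, then $\E[1/G_n]\le(3/4)^{\lfloor n/L\rfloor}$ for all $n$, and $F\ge1/(4L)$.
\end{lem}

\textbf{Proof.} Let $J=\lfloor n/L\rfloor$. For $1\le b\le J$, call the block $((b-1)L,bL]$ good if $Y_L^{((b-1)L)}\ge y_L$. Blocks are good independently, with probability at least $1/2$. Let $b_1<\dots<b_r$ be the indices of the good blocks, and $b_0=0$. In $G_n$ keep the trajectories which visit all the good blocks and no other block. With $k=b_i-b_{i-1}$, the jump into block $b_i$ has length at most $2kL$. By (\ref{potter}) its weight is at least $c(4/5)^kK(L)$. Therefore, if $C_2\ge5/c$,
\[
G_n\ge(4/5)^J(cw_L)^r\ge(4/5)^J5^r.
\]
As $\E5^{-r}\le(3/5)^J$, the first assertion follows. Jensen's inequality then gives $F\ge L^{-1}\ln(4/3)$.\fin

We pass from quantiles to moments by a stopping argument of Hoffmann-J\o rgensen type.

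\begin{lem}\label{moments}
For $0<s\le1$, $x\ge1$ and $n\ge1$,
\begin{align}
\E G_n^s&\le x^s+(\kappa Dx)^sR_n(x)\,\E G_n^s,\label{momG}\\
\E Y_n^s&\le Cy_n^s\,\E G_n^s.\label{momY}
\end{align}
\end{lem}

\textbf{Proof.} All these moments are finite by (\ref{mom}). Let $\sigma=\inf\{k:G_k>x\}\ge1$. By (\ref{rec}), $\sum_{j=1}^kZ_j^\circ\le G_{k-1}$. Since $z_j$ is independent of $\F_{j-1}$,
\[
\E G_{\sigma\wedge n}=1+\bar z\,\E\sum_{j=1}^{\sigma\wedge n}Z_j^\circ\le1+\bar z\,\E\min(x,G_n)\le DxR_n(x).
\]
Also $\PP(\sigma\le n)\le R_n(x)$, so H\"older's inequality gives $\E[G_\sigma^s;\sigma\le n]\le(Dx)^sR_n(x)$. Now $G_n\le x$ if $\sigma>n$, and $G_n\le\kappa G_\sigma G_n^{(\sigma)}$ otherwise. This proves (\ref{momG}).

Next let $\sigma=\inf\{k:Y_k>y_n\}$, so that $\PP(\sigma\le n)\le1/2$. The same computation gives $\E Y_{\sigma\wedge n}\le\bar z(n+y_n)$. Since $Y_n\ge z_1+\dots+z_n$, Markov's inequality and convexity give
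\[
\tfrac12\le\PP(Y_n\le y_n)\le y_n\E[1/Y_n]\le y_n\E[1/z_1]/n.
\]
The product $\bar z\,\E[1/z_1]$ is finite and independent of $h$, so $\E Y_{\sigma\wedge n}\le Cy_n$. By (\ref{sub}) at time $\sigma$,
\[
\E Y_n^s\le y_n^s+(\kappa Cy_n)^s\,\E G_n^s+\tfrac12\E Y_n^s,
\]
and (\ref{momY}) follows because $G_n\ge1$.\fin

\textbf{Proof of Theorem \ref{general}.} We have $W_1=1$ and $\E W_2\le C$. If $F>1/5$, it is thus enough to apply Proposition \ref{mart} with $N=s=1$ and $\theta=1/2$.

If $F\le1/5$, let $N=\min(n,\lfloor1/(5F)\rfloor)$, so that $\lceil n/N\rceil\le1+10nF$. Lemma \ref{crit} shows that $w_N<C_2$. Put $x=2(1+C_2/K(N))$. As $G_N\le1+Y_N$, we have $\PP(G_N\le x/2)\ge1/2$, and so $R_N(x)\le3/4$. Define $s\in(0,1)$ by $(\kappa Dx)^s=7/6$. Then $1/s\le C\ell_n$, and (\ref{momG}) gives $\E G_N^s\le10$. For $k\le N+1$ we have $W_k\le G_N/K(k)\le CxG_N$, whence $\E W_k^s\le C$. Proposition \ref{mart} with $\theta=s/2$ gives the result.\fin

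\section{Shifted critical point: proof of the upper bound in Theorem \ref{main}}

The bound $W_k\le G_N/K(k)$ used above loses a power of $k$. The following lemma, which does not need (\ref{shift}), removes this loss.

\begin{lem}\label{jump}
For $0<s\le1$ and $M\ge1$ there is $M'<\infty$, independent of $N$ and of $h\le h_1$, such that $\E G_N^s\le M$ implies $\E W_n^s\le M'$ for all $n\le N+1$.
\end{lem}

\textbf{Proof.} Put $u_n=\E W_n^s$, and recall that $u_1,u_2\le C$. Let $3\le n\le N+1$ and $k=\lfloor n/3\rfloor$. For $0\le j<n-k$ set $\widetilde Z_j=z_{n-j}Z_{n-j,n}/z_n$. This family is independent of $\F_k$, and by time reversal it has the law of $(Z_j)_{0\le j<n-k}$. By (\ref{cut}),
\[
Z_n^\circ=\sum_{i\le k}\ \sum_{j<n-k}Z_iK(n-j-i)\widetilde Z_j.
\]
If $j<k$, then $n-j-i\ge n/3$ and $K(n-j-i)\le CK(n)$. If $j\ge k$, we use
\[
\sum_{i\le k}Z_iK(n-j-i)\le\kappa Z^\circ_{k+1}\le CK(n)W_{k+1}.
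\]
Consequently
\begin{equation}\label{un}
u_n\le CM^2+Cd_nu_{k+1},\qquad d_n=\E\Big(\sum_{k\le j<n-k}Z_j\Big)^s.
\end{equation}
We iterate (\ref{un}) along $n_0=n$, $n_{i+1}=\lfloor n_i/3\rfloor+1$, until the value $2$ is reached. The range of summation in $d_{n_i}$ lies in $[n_{i+1}-1,n_i-1)$, so these ranges are disjoint subsets of $[1,N]$. By concavity, $\sum_{i<p}d_{n_i}\le p^{1-s}\E G_N^s$. The inequality between geometric and arithmetic means gives $\prod_{i<p}d_{n_i}\le(Mp^{-s})^p$. Hence
\[
u_n\le CM^2\Big(1+\sum_{p\ge1}(CMp^{-s})^p\Big)=:M'<\infty .
\]
\fin

From now on we assume (\ref{shift}). At $h=h_c$ we have $\E Z_m\to\infty$. We can therefore fix an integer $m$ and constants $\eta_*$, $A$ such that
\begin{equation}\label{xi}
\xi:=Z_m\one_{\{\eta_1,\dots,\eta_m\le\eta_*\}}\quad\text{satisfies}\quad\E\xi\ge3,\quad0\le\xi\le A\quad\text{for all }h\in[h_c,h_1].
\end{equation}
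This forces the sums $G_n$ and $Y_n$ to be comparable, in law, to a single term. A comparison in the same spirit was proved for directed polymers by Junk and Lacoin \cite{JL}.

\begin{lem}\label{max}
Let $h\in[h_c,h_1]$, and let $(X_j)_{j\ge0}$ be either $(Z_j)$ or $(U_j)$. For all $y>0$ and $n\ge1$,
\[
\E\min\Big(1,\frac1y\sum_{j=0}^nX_j\Big)\le(1+Am)\,\PP\Big(\max_{j\le2n}X_j\ge y\Big)+(n+1)2^{-\lfloor n/m\rfloor}.
\]
\end{lem}

\textbf{Proof.} Let $\sigma=\inf\{j:X_j\ge y\}$ and $e_j=y^{-1}\E[X_j;\sigma>j]\le1$. The left side is at most $\PP(\sigma\le n)+\sum_{j\le n}e_j$. On $\{\sigma>j\}$ we have $X_j\xi^{(j)}\le\min(X_{j+m},Ay)$, by (\ref{sup}) and (\ref{xi}). Therefore
\[
2e_j\le y^{-1}\E[X_j\xi^{(j)};\sigma>j]\le e_{j+m}+A\,\PP(j<\sigma\le j+m).
\]
After $p=\lfloor n/m\rfloor$ iterations,
\[
e_j\le2^{-p}+A\sum_{i=0}^{p-1}2^{-i-1}\PP\big(j+im<\sigma\le j+(i+1)m\big).
\]
For each $i$, the sum of these probabilities over $0\le j\le n$ is at most $m\PP(\sigma\le2n)$.\fin

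\begin{lem}\label{grow}
There are constants $L_*$ and $C_3\ge2$ such that for $h\in[h_c,h_1]$, $L\ge L_*$, $x\ge1$ and every integer $B\ge C_3/R_L(x)$, we have $y_{BL}\ge xy_L$.
\end{lem}

\textbf{Proof.} Let $\sigma=\inf\{j:U_j\ge y_L\}$. In Lemma \ref{max} with $X=U$, $n=L$ and $y=y_L$, the left side is at least $1/2$. So $\PP(\sigma\le2L)\ge c$ if $L_*$ is large enough. On this event $Y_{3L}\ge y_LG_L^{(\sigma)}$ by (\ref{sup}), and thus
\[
\E\min\big(1,Y_{3L}/(xy_L)\big)\ge cR_L(x).
\]
By (\ref{sup}) again, $Y_{BL}/(xy_L)$ is at least a sum $\Sigma$ of $\lfloor B/3\rfloor$ independent copies of this minimum. We have $\operatorname{Var}\Sigma\le\E\Sigma$, and $\E\Sigma\ge4$ if $C_3$ is large enough. Chebyshev's inequality gives $\PP(\Sigma<1)\le4/9$. Hence $\PP(Y_{BL}\ge xy_L)>1/2$.\fin

We can now prove the central estimate. The idea is to follow the tail of $G_n$ between two thresholds. Once the first is passed, $w_L$ grows geometrically from one scale to the next. To reach the second, the values of $w_L^s$ over these scales must add up to at least a constant. The last value is then bounded below, and Lemma \ref{crit} applies a bounded number of scales later.

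\begin{prop}\label{key}
Let $0<s<1/(1+\alpha)$. For each $h\in[h_c,h_1]$ there is $N\in\{1,2,\dots,\infty\}$ such that
\begin{equation}\label{keyW}
1/N\le CF\qquad\text{and}\qquad\E W_n^s\le C\ \text{ for all integers }n\le N+1.
\end{equation}
Moreover, for all $n\ge1$,
\begin{equation}\label{keyG}
\E[1/G_n]\le Ce^{-cnF}.
\end{equation}
\end{prop}

\textbf{Proof.} Fix $s'\in(s,1)$ and $a>1+\alpha$ with $as'<1$. Then fix $x>1$, independent of $h$, so large that, with $B=\lceil C_3x^{s'}\rceil$,
\begin{equation}\label{choice}
(\kappa Dx)^sD(D+1)x^{-s'}\le\tfrac12,\qquad D^{L_*}<x^{1-s'},\qquad c_aB^{-a}x\ge2.
\end{equation}
Write $R_n=R_n(x)$. We have $R_0=1/x$ and, since $G_{n+1}\le(1+z_{n+1})G_n$,
\[
R_n\le R_{n+1}\le DR_n.
\]
Define
\[
N'=\inf\{n:R_n\ge x^{-s'}\},\qquad N=\inf\{n:R_n\ge(D+1)x^{-s'}\}.
\]
The second condition in (\ref{choice}) gives $N'>L_*$. For every integer $n\le N$ we have $R_n\le D(D+1)x^{-s'}$, so (\ref{momG}) and the first condition in (\ref{choice}) give
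\begin{equation}\label{Gbound}
\E G_n^s\le2x^s\qquad(n\le N).
\end{equation}
By Lemma \ref{jump}, $\E W_n^s\le C$ for $n\le N+1$. If $N=\infty$, then (\ref{Gbound}) implies $F=0$ and nothing is left to prove.

Suppose $N<\infty$. Since $R_{N'}\le Dx^{-s'}$, we have $N'<N$ and
\begin{equation}\label{gain}
x^{-s'}\le R_N-R_{N'}\le\E\min\Big(1,\frac{G_N-G_{N'}}x\Big)\le x^{-s}\,\E(G_N-G_{N'})^s.
\end{equation}
Let $L_j=B^jN'$ for $j\ge0$. As $R_{L_j}\ge x^{-s'}$, Lemma \ref{grow} gives $y_{L_{j+1}}\ge xy_{L_j}$. By (\ref{potter}) and the third condition in (\ref{choice}),
\begin{equation}\label{double}
w_{L_{j+1}}\ge2w_{L_j}\qquad\text{for all }j\ge0.
\end{equation}
Let $J\ge1$ be the first index with $L_J\ge N$. Take $j<J$ and $l=\min(L_{j+1},N)$. By (\ref{incr}),
\[
G_l-G_{L_j}\le\kappa K(L_j+1)\,W_{L_j+1}\,Y_l^{(L_j)}.
\]
The two random factors are independent. We know that $\E W_{L_j+1}^s\le C$, while (\ref{momY}) and (\ref{Gbound}) give $\E Y_l^s\le Cy_l^s\le Cy_{L_{j+1}}^s$. Also $K(L_j+1)\le CK(L_{j+1})$, because $B$ is a constant. Hence $\E(G_l-G_{L_j})^s\le Cw_{L_{j+1}}^s$. Summing over $j$ and using (\ref{double}),
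\[
\E(G_N-G_{N'})^s\le C\sum_{j=1}^Jw_{L_j}^s\le Cw_{L_J}^s.
\]
Comparison with (\ref{gain}) shows that $w_{L_J}\ge c$. By (\ref{double}) there is a constant $j_0$ such that $L=L_{J+j_0}$ satisfies $w_L\ge C_2$, and $L\le B^{j_0+1}N$. Lemma \ref{crit} now yields
\[
F\ge c/N\qquad\text{and}\qquad\E[1/G_n]\le Ce^{-cn/N}.
\]
The first inequality completes (\ref{keyW}). Finally (\ref{sub}) and (\ref{Gbound}) give $NF\le\ln\kappa+\E\ln G_N\le C$, so the second one implies (\ref{keyG}).\fin

\textbf{Proof of the upper bound in (\ref{growth}).} Fix $s$ with $\theta<s<1/(1+\alpha)$. For $h\in[h_c,h_1]$, take $N$ from Proposition \ref{key} and apply Proposition \ref{mart} with block length $\min(n,N)$. The number of blocks is at most $1+CnF$, as required. At $h=h_c$ we have $F=0$, hence $N=\infty$ and $\sup_n\E W_n^s\le C$. Since $W_n$ is nondecreasing in $h$, this bound holds for all $h\le h_c$, and Proposition \ref{mart} applies with a single block.\fin

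\section{Relative entropy: proof of the lower bound in Theorem \ref{main}}

Assumption (\ref{shift}) implies that $\eta$ is not constant. The first term in (\ref{last}) is nonnegative, so
\begin{equation}\label{triv}
\psi_n(t)\ge\ln\E e^{t\beta(\eta-\E\eta)}\ge ct^2\qquad\text{for }|t|\le1.
\end{equation}
This settles the case $h\le h_c$. The remaining case is the following.

\begin{prop}\label{lower}
For $h\in[h_c,h_1]$, $n\ge1$ and $|t|\le1$, we have $\psi_n(t)\ge c(1+nF)t^2$.
\end{prop}

\textbf{Proof.} Let $t\ne0$. Let $Q$ be the probability measure with density proportional to $Z_n^{t/2}$, and $H$ its relative entropy with respect to $\PP$. As $\psi_n$ is convex and nonnegative,
\begin{equation}\label{Hpsi}
H=\tfrac t2\psi_n'(t/2)-\psi_n(t/2)\le\psi_n(t).
\end{equation}
We shall use the entropy inequality $\E_QX\le H+\ln\E e^X$ for bounded $X$. Put $\rho_k=Z_k^\circ/G_{k-1}$. This variable is $\F_{k-1}$-measurable, lies in $(0,1]$, and $G_k=G_{k-1}(1+z_k\rho_k)$. We claim that
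\begin{align}
nF&\le C\Big(1+H+\E_Q\sum_{k=1}^n\rho_k\Big),\label{s1}\\
\E_Q\sum_{k=1}^n\rho_k&\le C\Big(1+H+\E_Q\sum_{k=1}^n\rho_k^2\Big),\label{s2}\\
t^2\,\E_Q\sum_{k=1}^n\rho_k^2&\le CH.\label{s3}
\end{align}
With (\ref{Hpsi}) these give $nFt^2\le C(t^2+\psi_n(t))$, and (\ref{triv}) then finishes the proof.

\emph{Proof of (\ref{s1}).} Under $\PP$, the process $G_n\exp(-\bar z\sum_{k\le n}\rho_k)$ is a supermartingale started at $1$. By the Cauchy--Schwarz inequality and (\ref{keyG}),
\[
\E\exp\Big(-\frac{\bar z}2\sum_{k\le n}\rho_k\Big)\le\big(\E[1/G_n]\big)^{1/2}\le Ce^{-cnF}.
\]
The entropy inequality gives (\ref{s1}).

\emph{Proof of (\ref{s2}).} Let $\xi_k=z_kZ^\circ_{k,k+m}\one_{\{\eta_k,\dots,\eta_{k+m-1}\le\eta_*\}}$. It is a function of $\eta_k,\dots,\eta_{k+m-1}$, with the law of the variable $\xi$ of (\ref{xi}). Since $Z^\circ_{k+m}\ge Z_k^\circ\xi_k$, and since $z_k,\dots,z_{k+m-1}\le C$ when $\xi_k\neq0$,
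\[
\rho_{k+m}\ge\rho_k\xi_k\prod_{j=k}^{k+m-1}(1+z_j\rho_j)^{-1}\ge\rho_k\xi_k-C\sum_{j=k}^{k+m-1}\rho_k\rho_j.
\]
Summing over $1\le k\le n-m$ and rearranging, we get
\[
\sum_{k\le n}\rho_k\le2m+\sum_{k\le n-m}\rho_k(2-\xi_k)+C\sum_{k\le n}\rho_k^2.
\]
By (\ref{xi}) there is a constant $\delta>0$ such that $\E e^{u(2-\xi)}\le1$ for $0\le u\le\delta$. Let $X$ be the sum of the terms $\rho_k(2-\xi_k)$ over those $k\le n-m$ which lie in a given residue class modulo $m$. Successive conditioning gives $\E e^{\delta X}\le1$, so $\E_QX\le H/\delta$. Adding the $m$ classes proves (\ref{s2}).

\emph{Proof of (\ref{s3}).} For $k<n$, the trajectories which avoid $k$ contribute
\[
\sum_{i<k<l\le n}Z_iK(l-i)z_lZ_{l,n}\le\kappa G_{k-1}Z_{k,n}
\]
to $Z_n$. So for every $k\le n$ we can write $Z_n=G_{k-1}Z_{k,n}(z_k\rho_k+a_k)$, where $0\le a_k\le\kappa$ and only $z_k$ depends on $\eta_k$. Choose $\eta_-<\eta_+$ with $\PP(\eta\le\eta_-)>0$ and $\PP(\eta\ge\eta_+)>0$. Raising $\eta_k$ from a value $u\le\eta_-$ to a value $u'\ge\eta_+$ multiplies $Z_n$ by at least $e^{c\rho_k}$, whatever the later variables are.

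Let $g$ be the density of the law of $\eta_k$ under $Q(\,\cdot\mid\F_{k-1})$ with respect to the law of $\eta$. It is proportional to $\E[Z_n^{t/2}\mid\F_k]$. For $u,u'$ as above we therefore have $|\ln g(u')-\ln g(u)|\ge c|t|\rho_k/2$. So $|\ln g|\ge c|t|\rho_k/4$ on the whole of one of the half-lines $(-\infty,\eta_-]$ and $[\eta_+,\infty)$. The total variation distance between the two laws is then at least $c'|t|\rho_k$. Pinsker's inequality and the chain rule for relative entropy give (\ref{s3}).\fin

This completes the proof of (\ref{growth}). The variance bounds follow by letting $t\to0$, and (\ref{speed}) is Markov's inequality with $t=\pm\min(\theta,u/(2Cv_n))$. Theorem \ref{main} is proved.

\medskip
\textbf{Proof of Corollary \ref{mu}.} The limit $\mu$ exists by (\ref{sup}), and $\mu\le F$ by Jensen's inequality. Let $0<t\le1$. Since $Z_n=K(n)z_nW_n$, with $W_n\ge1$ independent of $z_n$,
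\[
\E Z_n^{-1}\le\frac{\E z_1^{-1}}{K(n)}\,\E W_n^{-t}=\frac{\E z_1^{-1}}{K(n)^{1-t}\,\E z_1^{-t}}\,\E Z_n^{-t}.
\]
Hence $\mu\ge tF-\limsup_n\psi_n(-t)/n\ge tF-\Gamma t^2F$. Here $\Gamma=C\ln^2(2+1/F)$ by Theorem \ref{general}, and $\Gamma=C$ under (\ref{shift}) by Theorem \ref{main}. We may assume $\Gamma\ge1$, and $t=1/(2\Gamma)$ gives $\mu\ge F/(4\Gamma)$.\fin

\section{Higher moments: proof of Theorem \ref{threshold}}

Fix $t$ with $1/(1+\alpha)<t\le1$. In this section constants may depend on $t$.

\begin{lem}\label{above}
At $h=h_c$ there is $n_0\ge1$ such that $\E Z_{n_0}^t>1$.
\end{lem}

\textbf{Proof.} Suppose that $\E Z_n^t\le1$ for all $n$. We first derive a maximal inequality of Lundberg type. Let $y>1$ and $q=\PP(\max_{j\le n}Z_j\ge y)$. Restart $k$ times, each time at the first passage above $y$. By (\ref{sup}) and Markov's inequality,
\[
q^k\le\PP\Big(\max_{j\le kn}Z_j\ge y^k\Big)\le(kn+1)y^{-kt}.
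\]
Letting $k\to\infty$ gives $q\le y^{-t}$. Lemma \ref{max}, with $n\to\infty$, now shows that $\PP(\sum_jZ_j\ge y)\le Cy^{-t}$. Fix $s$ with $1/(1+\alpha)<s<t$. Then $\sup_n\E G_n^s<\infty$, and Lemma \ref{jump} gives $\E Z_n^s\le CK(n)^s$, which is summable.

We finish with the fractional moment criterion of \cite{DGLT}. For $n\ge k\ge1$, formula (\ref{cut}) with the cut at $k-1$ gives, for any $h$,
\[
\E Z_n^s\le\varepsilon_k(h)\max_{j<n}\E Z_j^s,\qquad
\varepsilon_k(h)=\E z_1^s\sum_{i=0}^{k-1}\E Z_i^s\sum_{l\ge k}K(l-i)^s.
\]
By dominated convergence $\varepsilon_k(h_c)\to0$. Choose $k$ with $\varepsilon_k(h_c)<1$. By continuity, $\varepsilon_k(h)\le1$ for some $h>h_c$. For this $h$ the sequence $\E Z_n^s$ is bounded, so $F(\beta,h)=0$. This contradicts the definition of $h_c$.\fin

\textbf{Proof of Theorem \ref{threshold}.} By (\ref{sup}) the sequence $\E Z_n^t$ is supermultiplicative, and it is nondecreasing in $h$. Lemma \ref{above} therefore gives $\ln\E Z_n^t\ge cn-C$ for all $n\ge1$ and $h\ge h_c$. As $\E\ln Z_n\le nF$, we obtain
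\[
cn\le\psi_n(t)+C(1+nF).
\]
For $h\in[h_c,h_1]$ the last term is at most $C\psi_n(t)$ by Proposition \ref{lower}.\fin

\end{document}
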